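# The Number of Sign Tests in Regular Dual Newton-Type Methods for Linear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual Newton's method for second-order cone programming is given by a rational formula, and it cannot tell the maximum of the dual objective from the minimum. We ask how many sign tests or root extractions per iteration are needed to remove such false limits. We consider generic problems over a symmetric cone with $m$ dual variables and a bounded, strictly feasible dual set, and we require convergence from almost every strictly feasible point. Call a method regular if no divisor, radicand or tested quantity vanishes at the solution. For regular superlinear methods the answer is exactly the largest rank of a face of dimension at most $m$. This number equals $m$ for $r\ge m$ second-order cones, and it is the Barvinok–Pataki bound for semidefinite programs. Without regularity, superlinear convergence with no tests and no roots is possible if and only if $m\ge2$.

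**Keywords:** Linear second-order cone programming · Dual Newton's method · Purely iterative algorithm · General convergence · Lower bound

## 1 Introduction

In the linear second-order cone programming problem (SOCP) a linear function is minimized over an affine section of a product of Lorentz cones [1]. Zhadan [2], extending the methods of [3] for linear programming, eliminates the primal variable from the optimality conditions and applies the Newton method to the remaining $m$ equations. The resulting iteration is a rational map of the dual variable. It is smooth at a non-degenerate strictly complementary solution and converges there with super-linear rate.

This map does not change when the dual objective is multiplied by $-1$. Hence it is attracted by the worst feasible point as well as by the best one. Is this the price of a smooth super-linear formula, and how many comparisons per iteration does a repair need? To our knowledge, this question has not been considered. Recent work on Newton methods for cone programs, such as [4], weakens the assumptions for local convergence. The super-linear interior methods of [5, 6] use comparisons or roots in their step-size rules, without counting them.

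The closest results concern other problems. Smale [7] introduced generally convergent purely iterative algorithms for polynomial equations. McMullen [8] proved that complex rational ones do not exist in degree four or more, while Shub and Smale [9] constructed them using complex conjugation. There any root is an acceptable limit, whereas here only one is. Rabin [10] showed that $k$ tests are needed to verify that $k$ numbers are positive; see also [11]. Our lower bound adapts the argument with fans of orderings that underlies such results in real algebraic geometry [12]. An iteration does not have to decide anything, so we apply that argument to its rate of convergence.

We answer the question for generic problems with a bounded, strictly feasible dual set. Let $\kappa$ be the largest rank of a face of the cone of dimension at most $m$.

- A method that is regular at the solution, has a problem-independent local rate, and uses fewer than $\kappa$ tests and roots has false attractors on an open set of problems (Theorem 1).
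- For $m\ge2$ an explicit rational map, undefined at the solution, converges super-linearly from almost every strictly feasible point. For $m=1$ no rational map does so (Theorem 2).
- With $\kappa$ tests the method of [2] can be made convergent from almost every strictly feasible point, keeping its regularity and its quadratic rate (Theorem 3).

Section 2 states the problem and Sect. 3 describes the class of methods. Generic problems are studied in Sect. 4. The three theorems are proved in Sects. 5–7.

Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $[x;u]$ is the column composed of $x$ and $u$. Standard facts on semialgebraic sets are taken from [13].

## 2 The Linear Second-Order Cone Programming Problem

Let $\mathcal K\subset\mathbb R^n$ be the product of $r$ Lorentz cones of dimensions $2\le n_1\le\dots\le n_r$. Let $x\circ y=\mathbf{Arr}(x)y$ be its Jordan product and $e$ the unit. All proofs hold for an arbitrary symmetric cone. In that case $\mathbf{Arr}(x)$ is the symmetric operator of multiplication by $x$, and we scale the norm so that $\|\mathbf{Arr}(x)\|\le2\|x\|$.

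We use the following facts [1, 14]. Every $x$ has a spectral decomposition $x=\sum_{i=1}^\rho\lambda_if_i$ in a Jordan frame, where $\rho=2r$ for SOCP. The rank of $x$ is the number of nonzero $\lambda_i$. The extreme eigenvalues of $\mathbf{Arr}(x)$ are $\min\lambda_i$ and $\max\lambda_i$. Elements with a common frame have commuting matrices $\mathbf{Arr}$. For $y\in\operatorname{int}\mathcal K$ we have $y^{-1}=\mathbf{Arr}(y)^{-1}e$.

For $y\in\mathcal K$ put $V(y)=\ker\mathbf{Arr}(y)$. This is a subalgebra of rank $\rho-\operatorname{rank}y$, spanned by the face $\mathcal K\cap y^\perp$. It has the form $E(f)=\{z:f\circ z=z\}$ for an idempotent $f$ of that rank. Fixing the rank in each factor splits $\mathcal K$ into finitely many manifolds, called strata. The normal space to the stratum through $y$ is $V(y)$.

Let $\mathcal A$ be an $m\times n$ matrix, $1\le m<n$. Consider the pair of problems
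$$\min\langle c,x\rangle,\quad \mathcal Ax=b,\quad x\in\mathcal K,\tag{1}$$
$$\max\langle b,u\rangle,\quad y(u)=c-\mathcal A^Tu\in\mathcal K.\tag{2}$$
Denote the feasible set of (2) by $\mathcal F$. A point $u$ is *strictly feasible* if $y(u)\in\operatorname{int}\mathcal K$.

We call the data $\omega=(\mathcal A,b,c)$ *admissible* if $\mathcal F$ is bounded and contains a strictly feasible point. Admissible data form an open set. For them $\mathcal A$ has rank $m$ and both problems are solvable. The solutions $x_*$, $u_*$ are characterized by $x,y(u)\in\mathcal K$ and
$$\Psi(x,u):=[\mathcal Ax;\;x\circ y(u)]=[b;0].\tag{3}$$
A property holds for a *generic problem* if it holds for all admissible $\omega$ outside the zero set of some nonzero polynomial.

**Definition 1.** *The number $\kappa$ is the largest rank of an idempotent $f$ with $\dim E(f)\le m$.*

For SOCP, $\kappa=m$ if $m\le r$. If $m>r$, then $\kappa=r+j$, where $j$ is the largest integer with $r+\sum_{i\le j}(n_i-1)\le m$. For linear programming $\kappa=m$. For semidefinite programming $\kappa=\lfloor(\sqrt{8m+1}-1)/2\rfloor$, which is the rank bound of Barvinok and Pataki [15, 16].

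## 3 The Dual Methods

The method of [2] is defined by
$$\Phi(y)=\mathcal A^T\mathcal A+\mathbf{Arr}(y),\qquad x(u)=\Phi^{-1}(y(u))\mathcal A^Tb,\qquad F(u)=\mathcal Ax(u)-b,$$
$$u_{k+1}=N(u_k),\qquad N(u)=u-\mathbf G^{-1}(u)F(u),\qquad \mathbf G=F_u.\tag{4}$$
By construction,
$$y(u)\circ x(u)=-\mathcal A^TF(u).\tag{5}$$
Both $F$ and $\mathbf G$ are linear in $b$, so $N$ is the same for $b$ and $-b$.

Fix $\mathcal K$ and $m$. A *dual method* is an iteration $u_{k+1}=T(\omega,u_k)$, where $T$ is computed by a finite computation tree. The tree may use real constants, the four arithmetic operations, tests "is $w>0$?", and nonnegative roots of any degree of nonnegative numbers. The *cost* of the method is the largest total number of tests and roots on a path of the tree. Arithmetic is free, and matrices are inverted by Cramer's rule. Thus methods of cost zero, such as (4), are rational maps.

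The computation at $(\omega,u)$ is *regular* if all its divisors, radicands and tested quantities are nonzero. Then $T$ is analytic near $(\omega,u)$. A point $v$ is *attracting* if the computation at $(\omega,v)$ is regular, $T(\omega,v)=v$, and the spectral radius of $T_u(\omega,v)$ is less than one. The iterates then converge to $v$ from a whole neighbourhood of $v$.

**Definition 2.** *Let $0\le\theta<1$. A method is regular with rate $\theta$ if, for a generic problem, $u_*$ is attracting and the spectral radius of $T_u(\omega,u_*)$ is at most $\theta$.*

A regular method with $\|T(\omega,u)-u_*\|=o(\|u-u_*\|)$ has rate zero.

**Definition 3.** *A method is generally convergent if, for a generic problem and almost every strictly feasible $u_0$, the iterates are defined and converge to $u_*$.*

## 4 Non-degeneracy of Generic Problems

As in [1], a point $y\in\mathcal K$ is *non-degenerate* if $V(y)\cap\ker\mathcal A=\{0\}$. This is equivalent to the nonsingularity of $\Phi(y)$. A primal point $x\in\mathcal K$ is *non-degenerate* if $V(x)\cap\mathcal R(\mathcal A^T)=\{0\}$. Solutions are *strictly complementary* if $x_*+y_*\in\operatorname{int}\mathcal K$, where $y_*=y(u_*)$. The Jacobian of $\Psi$ is
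$$J(x,u)=\begin{bmatrix}\mathcal A&0\\ \mathbf{Arr}(y(u))&-\mathbf{Arr}(x)\mathcal A^T\end{bmatrix}.$$
The next two statements are essentially known [1, 2, 17]. We include their short proofs.

**Lemma 1.** *Let $\omega$ be admissible. Let $x\in\mathcal K$ and $y=y(u)\in\mathcal K$ be non-degenerate, have a common frame, and satisfy $x+y\in\operatorname{int}\mathcal K$. Then $J(x,u)$ is nonsingular. If $x$ and $u$ are solutions, then they are the only ones, $x(u)=x$, $F(u)=0$, and $\mathbf G(u)$ is nonsingular.*

*Proof.* Let $J[\xi;d]=0$ and $\eta=-\mathcal A^Td$. Then $\langle\xi,\eta\rangle=0$. In a common orthonormal eigenbasis of $\mathbf{Arr}(x)$ and $\mathbf{Arr}(y)$ we have $\beta_j\xi_j+\alpha_j\eta_j=0$, where $\alpha_j,\beta_j\ge0$ are the respective eigenvalues and $\alpha_j+\beta_j>0$. Hence all products $\xi_j\eta_j$ are nonpositive. Their sum is zero, so they vanish, and $\beta_j\xi_j=\alpha_j\eta_j=0$. Thus $\xi\in V(y)$ and $\eta\in V(x)$. Non-degeneracy gives $\xi=0$ and $d=0$.

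If $x$ and $u$ are solutions, they are isolated by (3), and hence unique by convexity. Also $\Phi(y)x=\mathcal A^Tb$, so $x(u)=x$. If $\mathbf Gd=0$, then differentiation of (5) gives $J[x_ud;d]=0$, so $d=0$. □

**Proposition 1.** *For a generic problem all points $y(u)$, $u\in\mathcal F$, are non-degenerate, and the solutions are non-degenerate and strictly complementary.*

*Proof.* Fix $\mathcal A$ and a stratum $\mathcal M$. Degenerate points in $\mathcal M$ are critical points of the map $(u,y)\mapsto y+\mathcal A^Tu$ on $\mathbb R^m\times\mathcal M$, or of the map $x\mapsto\mathcal Ax$ on $\mathcal M$. By Sard's theorem they occur only for a null set of $(b,c)$.

The pairs $y\in\mathcal M$, $x\in V(y)$ with $x+y$ not invertible form a set of dimension less than $n$. So the corresponding vectors $[b;c]=[\mathcal Ax;y+\mathcal A^Tu]$ also form a null set. Finally, a semialgebraic null set lies in an algebraic hypersurface. □

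**Lemma 2.** *There is a nonempty open set of admissible problems with $\operatorname{rank}x_*=\kappa$.*

*Proof.* Take an idempotent $f$ of rank $\kappa$ with $\dim E(f)\le m$. Since $m<n$, we have $f\ne e$, and $V(f)$ contains a primitive idempotent $f'$. By maximality, $\dim E(f+f')\ge m+1$. Moreover, $E(f+f')\cap V(f)=\mathbb Rf'$. Hence $m+\dim V(f)\le n$.

The hyperplane $e^\perp$ does not contain $V(f)$, and it projects orthogonally onto the whole of $E(f)$. Therefore a general $m$-dimensional subspace $L\subset e^\perp$ meets $V(f)$ only at zero and projects onto $E(f)$. Choose $\mathcal A$ with $\mathcal R(\mathcal A^T)=L$, and put $b=\mathcal Af$, $c=e-f$.

The set $\mathcal F$ is bounded, because $L\cap\mathcal K=\{0\}$. Let $\eta\in L$ project to $f$. Then $\langle z,\eta\circ z\rangle=\|z\|^2$ on $E(f)=V(c)$, so $c+\tau\eta\in\operatorname{int}\mathcal K$ for small $\tau>0$. Thus the problem is admissible. Its solutions $x_*=f$, $u_*=0$ are non-degenerate and strictly complementary, and hence unique.

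The solutions of nearby problems are uniformly bounded, so they are close to $x_*$ and $u_*$. The ranks of $x_*$ and $y_*$ cannot decrease under a small perturbation, and their sum cannot exceed $\rho$. Hence both are preserved. □

## 5 The Lower Bound for the Number of Tests

Let $\mathbb H$ be the field of Hahn series $w=\sum_\gamma w_\gamma\varepsilon^\gamma$ with real coefficients and well-ordered support in $\mathbb R$. The least exponent of $w\ne0$ is denoted by $\operatorname{ord}w$, and the sign of $w$ is the sign of the corresponding coefficient. This field is real closed. By the Tarski–Seidenberg principle, a first-order statement with real parameters holds in $\mathbb H$ if and only if it holds in $\mathbb R$.

The series with support in a subgroup $\Gamma\subset\mathbb R$ form a subfield $\mathbb H_\Gamma$. Each homomorphism $\chi:\Gamma\to\{\pm1\}$ defines an automorphism of $\mathbb H_\Gamma$ that fixes $\mathbb R$:
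$$w\mapsto w^\chi=\sum_\gamma\chi(\gamma)w_\gamma\varepsilon^\gamma .$$
It preserves the sign of $w\neq0$ exactly when $\chi(\operatorname{ord}w)=1$.

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_\kappa$ be rationally independent real numbers and $\lambda_i=\varepsilon^{\alpha_i}$. Consider a regular computation over $\mathbb H$ with at most $\ell$ tests and roots, whose inputs are real polynomials in $\lambda$. Then all its values lie in a field $\mathbb H_\Gamma$, and there are at least $2^{\kappa-\ell}$ sign vectors $\sigma\in\{\pm1\}^\kappa$ with the following property. The computation at $\sigma\lambda=(\sigma_i\lambda_i)$ is regular, follows the same path, and has the values $w^\chi$ in place of $w$, for some $\chi$ depending on $\sigma$.*

*Proof.* Let $\Gamma$ be generated by $\alpha_1,\dots,\alpha_\kappa$ and the orders of the extracted roots. By the binomial series, a root of a positive element of $\mathbb H_\Gamma$ lies in $\mathbb H_\Gamma$ if its order lies in $\Gamma$. So, by induction, all values lie in $\mathbb H_\Gamma$.

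The group $\Gamma$ is finitely generated and spans $\bigoplus_i\mathbb Q\alpha_i$ over $\mathbb Q$. Hence $\Gamma\cong\mathbb Z^\kappa$, and there are $2^\kappa$ homomorphisms $\chi$. Impose the condition $\chi(\operatorname{ord}w)=1$ for each tested quantity $w$ and each extracted root $w$. These are at most $\ell$ linear conditions over $\mathbb F_2$, so at least $2^{\kappa-\ell}$ homomorphisms remain.

Each of them respects arithmetic, preserves the outcome of every test, and takes every extracted root to the positive root of the transformed radicand. Thus it carries the computation at $\lambda$ to a regular computation at $\sigma\lambda$, where $\sigma_i=\chi(\alpha_i)$. The vector $\sigma$ determines $\chi$, because $\chi=1$ on the other generators of $\Gamma$. □

**Theorem 1.** *Let a dual method of cost $\ell<\kappa$ be regular with rate $\theta<1$. Then there is a nonempty open set of admissible problems, each of which has a feasible non-optimal attracting point. In particular, the method is not generally convergent.*

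*Proof.* The set of admissible problems with such a point is semialgebraic. It suffices to show that it is not contained in the zero set of any nonzero polynomial $D(\omega)$. After multiplying $D$ by another polynomial, we may assume that Proposition 1 and Definition 2 apply to all admissible $\omega$ with $D(\omega)\ne0$.

By Lemma 2 there is such a problem with $\operatorname{rank}x_*=\kappa$. Let $v$ be its dual solution, and let $f_1,\dots,f_\kappa$ be the elements of a frame of $x_*$ that correspond to its positive eigenvalues. They lie in $V(y(v))$. Keep $\mathcal A$ and $c$ fixed, and put
$$\omega(\lambda)=\Big(\mathcal A,\ \sum_{i=1}^\kappa\lambda_i\mathcal Af_i,\ c\Big),\qquad\lambda\in\mathbb R^\kappa .$$
All these problems are admissible, and the polynomial $D(\omega(\lambda))$ is nonzero. Since $\mathcal A$ is injective on $V(y(v))$, the only possible primal solution complementary to $y(v)$ is $\sum_i\lambda_if_i$. Hence $v$ is optimal for $\omega(\lambda)$ if and only if all $\lambda_i\ge0$.

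We obtain the following first-order statement. If all $\lambda_i>0$ and $D(\omega(\lambda))\ne0$, then the computation at $(\omega(\lambda),v)$ is regular, it returns $v$, and the spectral radius of $T_u$ is at most $\theta$. Here $T_u$ is expressed by the chain rule as a rational function of the computed values. Its denominators are products of divisors and extracted roots.

Apply this statement in $\mathbb H$ with $\lambda_i=\varepsilon^{\alpha_i}$ as in Lemma 3. Distinct monomials in $\lambda$ have distinct orders, so $D(\omega(\sigma\lambda))\ne0$ for every sign vector $\sigma$. Since $\ell<\kappa$, Lemma 3 provides a vector $\sigma\ne(1,\dots,1)$. The computation at $(\omega(\sigma\lambda),v)$ is regular, it returns $v^\chi=v$, and its derivative is $(T_u)^\chi$.

Let $P$ be the characteristic polynomial of $T_u$. Its roots have modulus at most $\theta$, so its coefficients are bounded by real numbers and contain no negative powers of $\varepsilon$. The automorphism $\chi$ fixes constant terms. Hence the coefficients of $P^\chi-P$ are infinitesimal.

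By continuity of roots and compactness there is a real $\delta>0$ with the following property. If a monic polynomial of degree $m$ has all its roots in $|X|\le\theta$, then every monic polynomial of degree $m$ within $\delta$ of it has all its roots in $|X|<1$. This also holds in $\mathbb H$. So $(T_u)^\chi$ has spectral radius less than one.

Transferring back, we find a real vector $\lambda$ with positive components such that $D(\omega(\sigma\lambda))\ne0$ and $v$ is attracting for $\omega(\sigma\lambda)$. For this problem $v$ is feasible but not optimal. This proves the first assertion. The second follows because every neighbourhood of $v$ contains an open set of strictly feasible points. □

*Remark 1.* If $T_u=0$ at generic solutions, then $(T_u)^\chi=0$, and the false attractors are also quadratically attracting. The construction of a non-optimal attracting point is unchanged if the state also contains $y$ or several previous iterates. The first case includes the second method of [2]. The theorem does not cover methods whose rate is not bounded away from one, or line searches whose tested quantity vanishes at $u_*$.

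## 6 Convergence of a Dual Method Without Tests

We now show that regularity cannot be omitted from Theorem 1. For a strictly feasible $u$ put
$$g(u)=\mathcal A\,y(u)^{-1}.$$
The derivative $\mathcal A\mathbf{Arr}(y)^{-1}\mathbf{Arr}(y^{-1})\mathcal A^T$ of this map is positive definite. Its values are the Legendre coordinates of Bayer and Lagarias [18].

In these coordinates the central path is a half of the line $\mathbb Rb$, and the other half leads to the minimizer. We replace the line by a parabola, both ends of which lead to the maximizer. The parameter on the parabola can be read from $u$ by a rational formula.

Let $m\ge2$. Put $a=[-b^2;b^1;0;\dots;0]$, where superscripts denote components, and assume that $a\ne0$. Then $a\perp b$. Define
$$t=\frac{\langle a,g\rangle}{\|a\|^2},\qquad z=g-(1+t^2)b-ta,\qquad \mu=\frac1{1+t^2},\qquad x=\mu\,y(u)^{-1}.$$
In this section $x$ denotes this vector rather than $x(u)$. We have $z\perp a$ and $\Psi(x,u)=[\mu g;\mu e]$. The matrix $J=J(x,u)$ is nonsingular by Lemma 1. Put
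$$M=10+\|\mathcal A\|_F^2+\|b\|^2+\|e\|^2+\|a\|^{-2}+\|x\|^2+\|z\|^2+\|J^{-1}\|_F^2,$$
$$h=M^{-16},\qquad t_+=t+ht^3,\qquad \mu_+=\frac1{1+t_+^2},\qquad g_+=(1+t_+^2)b+t_+a+z.$$

We move towards the point with coordinates $g_+$ by the chord method. For $\delta=[\delta^x;\delta^u]$ let $Q(\delta)=[0;-\delta^x\circ\mathcal A^T\delta^u]$, so that
$$\Psi([x;u]+\delta)=\Psi(x,u)+J\delta+Q(\delta).$$
With $d=[\mu_+g_+-\mu g;\ (\mu_+-\mu)e]$, set
$$\delta_0=0,\qquad\delta_{j+1}=J^{-1}\big(d-Q(\delta_j)\big),\qquad S(u)=u+\delta^u_{40}.\tag{6}$$
The map $S$ is rational in $(\omega,u)$.

**Lemma 4.** *Let $u$ be strictly feasible, $t\ne0$, and $\Delta=|\arctan t_+-\arctan t|$. Then $0<\Delta\le10^{-8}$, the point $S(u)$ is strictly feasible, and*
$$|t(S(u))-t_+|\le\Delta^7,\qquad\|z(S(u))-z\|\le\Delta^3.$$

*Proof.* Since $10+s^2\ge6s$, the norms of $\mathcal A,a,b,e,x,z,J^{-1}$ and the number $\|a\|^{-1}$ are all at most $M/6$. From
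$$\Delta\le\tan\Delta=\frac{h|t|^3}{1+t^2+ht^4}$$
we get $\Delta\le\sqrt h$ and $\Delta\le\sqrt\mu$. Also $1+t_+^2\le(1+t^2)^3$. Therefore
$$M^8\Delta\le1,\qquad\mu_+\ge\Delta^6.\tag{7}$$

As functions of $\phi=\arctan t$, both $\mu=\cos^2\phi$ and $\mu t=\sin\phi\cos\phi$ are 1-Lipschitz. Since $\mu g=b+\mu ta+\mu z$, it follows that $\|d\|\le M\Delta/2$.

For $\tau\in[0,1]$ consider the map $\delta\mapsto J^{-1}(\tau d-Q(\delta))$ on the ball $\|\delta\|\le M^2\Delta$. We have
$$\|Q(\delta)-Q(\delta')\|\le2\|\mathcal A\|\,(\|\delta\|+\|\delta'\|)\,\|\delta-\delta'\|.$$
So the Lipschitz constant of this map is at most $M^4\Delta/9\le\sqrt\Delta$. Its value at zero has norm at most $M^2\Delta/12$. Hence it is a contraction of the ball into itself. Its fixed point $\delta(\tau)$ is continuous in $\tau$, with $\delta(0)=0$ and $\|\delta_{40}-\delta(1)\|\le\Delta^{20}$.

Along the curve $[x;u]+\delta(\tau)$ the product $x\circ y$ is a positive multiple of $e$. The slack $y$ cannot reach the boundary of $\mathcal K$. Indeed, at a boundary point there is a nonzero $f\in\mathcal K$ with $y\circ f=0$, which gives $\langle x\circ y,f\rangle=0$, whereas $\langle e,f\rangle>0$. So the endpoint $[\hat x;\hat u]$ has $\hat y=y(\hat u)\in\operatorname{int}\mathcal K$, $\hat x=\mu_+\hat y^{-1}$ and $g(\hat u)=g_+$. By (7),
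$$\|\mathbf{Arr}(\hat y)^{-1}\|=\frac{\|\mathbf{Arr}(\hat x)\|}{\mu_+}\le M\Delta^{-6},\qquad \|\mathbf{Arr}(y(S(u)))-\mathbf{Arr}(\hat y)\|\le\frac M3\Delta^{20}.$$

The product of these bounds is less than $1/2$. Hence $S(u)$ is strictly feasible, and the inverses of the two matrices differ by at most $M^3\Delta^8$. It follows that
$$\|g(S(u))-g_+\|\le M^5\Delta^8\le\Delta^7,\qquad |t(S(u))-t_+|\le M^6\Delta^8\le\Delta^7.$$
Finally, $|t_+|\le\Delta^{-3}$ by (7), so
$$\|z(S(u))-z\|\le\Delta^7\Big(1+\frac M6(2\Delta^{-3}+1)+\frac M6\Big)\le M\Delta^4\le\Delta^3.\qquad\square$$

**Theorem 2.** *(a) Let $m\ge2$, let $\omega$ be admissible, and let $a\ne0$. Let $u_0$ be strictly feasible and lie outside the algebraic hypersurface $t(u)=0$. Then the iterates $u_{k+1}=S(u_k)$ are strictly feasible, and all their limit points solve (2). If the solutions are non-degenerate and strictly complementary, then*
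$$\|u_{k+1}-u_*\|=O(\|u_k-u_*\|^{3/2}),\qquad\|u_k-u_*\|=O(q^{3^k})\ \text{ for some } q<1.$$

*(b) Let $m=1$. No method of cost zero has $|u_k-u_*|^{1/k}\to0$ for a generic problem and almost every strictly feasible $u_0$.*

*Proof.* (a) The function $t$ is nonconstant, since $g$ is a local diffeomorphism. By Lemma 4, $t_k$ keeps its sign and
$$|\arctan t_{k+1}|\ge|\arctan t_k|+\Delta_k/2 .$$
Hence $\sum_k\Delta_k\le\pi$, and the sequence $z_k$ is bounded.

For a fixed strictly feasible $\bar u$ we have $\langle y(u)^{-1},y(\bar u)\rangle=\|e\|^2+\langle g(u),u-\bar u\rangle$. Since $\mathcal F$ is bounded, this gives
$$\|y(u)^{-1}\|\le C(1+\|g(u)\|).\tag{8}$$
Suppose that $t_k$ is bounded. Then so is $g_k$, and by (8) the iterates stay in a compact set of strictly feasible points. On this set $M$ is bounded. Since $|t_k|\ge|t_0|$, the numbers $\Delta_k$ are bounded away from zero, which is a contradiction. Thus $|t_k|\to\infty$.

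By (8) the vectors $x_k\in\mathcal K$ are bounded, and
$$\Psi(x_k,u_k)-[b;0]=[\mu_kt_ka+\mu_kz_k;\ \mu_ke]=O(|t_k|^{-1}).\tag{9}$$
So every limit point of $(x_k,u_k)$ is a pair of solutions.

Under the additional assumptions the solutions are unique and $J(x_*,u_*)$ is nonsingular. Hence $M_k$ is bounded, and $|t_{k+1}|\ge C^{-1}|t_k|^3$. By (9), $\|u_k-u_*\|=O(|t_k|^{-1})$. This proves the second estimate.

The least eigenvalue of $\mathbf{Arr}(y(u_k))$ is $\mu_k/\|\mathbf{Arr}(x_k)\|$, while $\mathbf{Arr}(y_*)$ is singular because $b\ne0$. Hence $\|u_k-u_*\|\ge C^{-1}t_k^{-2}$, and the first estimate follows.

(b) Suppose that such a method exists. Choose admissible data with $b\neq0$ such that the assumed convergence holds for $(\mathcal A,\lambda b,c)$ for all but finitely many real $\lambda$. Let $v$ be the endpoint of the interval $\mathcal F$ that is optimal for $\lambda>0$. It is not optimal for $\lambda<0$.

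On this family $T-v$ is a rational function of $(\lambda,u)$, and it is not identically zero. Its order $j$ at $u=v$ is the same for all but finitely many $\lambda$. For such a $\lambda>0$ only countably many orbits hit $v$, so some orbit converges super-linearly to $v$ without hitting it. This forces $j\ge2$. But then, for all but finitely many $\lambda<0$, no orbit starting near $v$ converges to the solution. This is a contradiction. □

There is no conflict with Theorem 1, because $y^{-1}$, and hence the computation (6), is undefined at $u_*$.

## 7 General Convergence of the Dual Newton's Method with $\kappa$ Tests

Let $s_j(x)$ be the $j$-th elementary symmetric function of the eigenvalues of $x$. It is a polynomial in $x$. With $x(u)$ from Sect. 3, put
$$p_j(u)=s_j(x(u))+s_{\rho+1-j}(y(u)),\quad1\le j\le\kappa,\qquad p(u)=\min_jp_j(u).$$
The second term makes these $\kappa$ rational functions suitable for all strata at once.

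**Lemma 5.** *Let the conclusions of Proposition 1 hold. Then $p(u_*)>0$, and $p(v)<0$ at every other feasible zero $v$ of $F$.*

*Proof.* Let $v\in\mathcal F$ and $F(v)=0$. Put $y=y(v)$, $x=x(v)$ and $\nu=\rho-\operatorname{rank}y$. Non-degeneracy gives $\dim V(y)\le m$, so $\nu\le\kappa$. By (5), $x\in V(y)$. Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $x$ in this subalgebra. Then
$$p_j(v)=s_j(x)\ \ \text{for } j\le\nu,\qquad p_j(v)=s_{\rho+1-j}(y)>0\ \ \text{for } j>\nu.$$
At $v=u_*$ all $\lambda_i$ are positive, so $p(v)>0$. Conversely, if $p(v)\ge0$, then $\prod_i(X+\lambda_i)$ has nonnegative coefficients and therefore no positive root. Hence $x\in\mathcal K$ and $v=u_*$. □

For $\epsilon>0$ denote $P_\epsilon=\{u:\|F(u)\|^2<\epsilon\,p(u)\}$.

**Lemma 6.** *There is a rational function $\epsilon=\epsilon(\omega)$, positive for a generic problem, with the following property. For a generic problem the method (4), started in $\mathcal F\cap P_\epsilon$, stays in $P_\epsilon$ and converges quadratically to $u_*$.*

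*Proof.* By Proposition 1 and Lemmas 1 and 5, there is a closed ball $B$ centred at $u_*$ on which $\Phi$ and $\mathbf G$ are nonsingular and
$$\tfrac12p(u_*)\le p(u)\le2p(u_*),\qquad\|N(u)-u_*\|\le\tfrac12\|u-u_*\|,\qquad\|F(N(u))\|\le\tfrac12\|F(u)\|.$$
The set $B\cap P_\epsilon$ is invariant under $N$ for every $\epsilon>0$. Indeed, on this set
$$\|F(N(u))\|^2<\epsilon\,p(u)/4\le\epsilon\,p(N(u)).$$

By Lemma 5, $F$ has no zeros on the compact set $\{u\in\mathcal F\setminus\operatorname{int}B:p(u)\ge0\}$. Hence $\mathcal F\cap P_\epsilon\subset B$ for all small $\epsilon$. Let $\epsilon_0(\omega)$ be the supremum of those $\epsilon\le1$ for which a ball with all these properties exists. Then $\epsilon_0$ is a positive semialgebraic function, and every $\epsilon\in(0,\epsilon_0)$ has the required property.

The function $\epsilon_0$ satisfies a nontrivial polynomial identity $\sum_{i=0}^I q_i(\omega)\epsilon_0^i=0$. After dividing by a power of $\epsilon_0$, we may assume that $q_0\not\equiv0$. Since $\epsilon_0\le1$, wherever $q_0\ne0$ we have
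$$\frac1{\epsilon_0}\le\sum_{i=1}^I\Big|\frac{q_i}{q_0}\Big|<\sum_{i=1}^I\Big(1+\frac{q_i^2}{q_0^2}\Big).$$
Take the last sum as $1/\epsilon(\omega)$. □

For $m\ge2$ let $S$ be the map (6). For $m=1$ put
$$S(u)=u+\frac{b}{1+4\|\mathcal A^Tb\|^2\,\|\mathbf{Arr}(y(u))^{-1}\|_F^2}.$$
This step changes $\mathbf{Arr}(y)$ by at most half of its least eigenvalue. For $b\ne0$ the iterates are therefore strictly feasible and monotone, and they cannot converge to an interior point. So $S$ is generally convergent for every $m$. Define
$$T(\omega,u)=\begin{cases}N(u),&\text{if }\ \epsilon(\omega)\,p_j(u)-\|F(u)\|^2>0\ \text{ for } j=1,\dots,\kappa,\\ S(u),&\text{otherwise.}\end{cases}\tag{10}$$

**Theorem 3.** *The method (10) has cost $\kappa$, is regular with rate zero, and is generally convergent with quadratic local rate. Consequently, for every $\theta\in[0,1)$, the least cost of a generally convergent dual method that is regular with rate $\theta$ equals $\kappa$.*

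*Proof.* Consider a generic problem. At $u_*$ the tested quantities equal $\epsilon\,p_j(u_*)>0$, and $\Phi$ and $\mathbf G$ are nonsingular. The map $S$ is not evaluated there. Hence the computation is regular, $T=N$ near $u_*$, and $T_u(\omega,u_*)=0$.

For almost every strictly feasible $u_0$ the orbit of $S$ is strictly feasible and converges to $u_*$, which is an interior point of $P_\epsilon$. The method (10) follows this orbit until it first enters $P_\epsilon$, and from then on Lemma 6 applies. The last assertion follows from Theorem 1. □

## 8 Conclusion

The false limits of the dual Newton's method are shared by every regular super-linear dual method that uses fewer than $\kappa$ tests and roots per iteration. For generic problems with a bounded, strictly feasible dual set, exactly $\kappa$ such operations are needed to remove them. For $m\ge2$ they can all be avoided by a rational map that is singular at the solution.

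These results count only non-arithmetic operations. The steps of (6) can be very short, the function $\epsilon(\omega)$ in (10) is obtained by quantifier elimination, and we claim no polynomial bound on the number of iterations. We leave open whether a dual method of cost zero can have such a bound from arbitrary strictly feasible starting points.
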